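# Rank Tracking Algorithm for Classification Bandits: Minimax Optimality to Within o(1) Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

In a classification bandit, an agent must decide, with error probability at most $\delta$, whether at least $L$ of $K$ arms are good. Earlier guarantees for this problem, and for computing a threshold function from noisy queries, concern the leading term of the sample complexity. For good and bad arms separated by a known margin, we determine the minimax expected number of samples up to an additive error that tends to zero with $\delta$. The relative error is $O(\sqrt\delta)$ uniformly in $K$ and $L$. The upper bound is attained by R-Tracking, which always draws the arm with the $L$-th largest likelihood ratio. The result closes a factor-two gap for noisy majority, at a value different from the one previously claimed. For unknown means with arbitrary independent priors, a two-index version of the rule is exactly Bayes optimal among algorithms that label the arms by given individual tests.

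## 1 INTRODUCTION

The classification bandit (Tabata et al., 2021, 2023) is a pure exploration problem with $K$ arms, each of which is good or bad. An agent draws one arm per round and sees a noisy reward. It must report whether the number of good arms reaches $L$, and it may err with probability at most $\delta$. The basic question is how many samples this takes. We answer it when good and bad arms are separated by a known margin, as in the following examples.

**Example 1.1.** (Screening with a tolerance) *A specimen has $K=100$ cells. Measuring a cell gives a Bernoulli reading whose mean is either at least $0.55$ or at most $0.45$, and $\delta=10^{-16}$. These are the parameters simulated by Tabata et al. (2023), although their algorithm is not told the margin. For every $L$, the minimax expected number of measurements exceeds $90{,}000$. Our bounds determine it to within $0.04$ of one measurement.*

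**Example 1.2.** (Noisy threshold function, Feige et al. 1994) *There are $K$ unknown bits, and each reading of a bit is flipped independently with probability $p<1/2$. The task is to decide whether at least $L$ bits equal one.*

Tabata et al. (2023) found the optimal allocation for classification bandits in closed form. They showed that tracking it from a posterior sample attains the optimal coefficient of $\log(1/\delta)$ on a fixed model, in the sense of Chernoff (1959) and Garivier and Kaufmann (2016). This criterion does not measure the cost of exploration. On a positive model the allocation gives no weight to bad arms, so every sample spent on them falls into the remainder, and such remainders can dominate at moderate confidence (Simchowitz et al., 2017).

Finer results exist in sequential analysis. Lorden (1977) constructed tests that are optimal to within $o(1)$ samples when there is no choice of experiment. Keener (1984) studied second-order efficiency when there is a choice. We know of no result of this precision for classification bandits.

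For Example 1.2, even the leading term needs attention. Let $m=\min(L,K-L+1)$ and $D=(1-2p)\log\frac{1-p}{p}$. Feige et al. (1994) showed that the complexity has order $K\log(m/\delta)$. Up to factors $1+o(1)$, Wang et al. (2024) placed it between $(K-m)\log(m/\delta)/D$ and $K\log(m/\delta)/D$, which leaves a factor of two for majority. Gu et al. (2025, Theorem 1.3) state that the larger value is always the correct one. We show that this statement fails when $m=\Theta(K)$ and $\delta$ is polynomially small in $K$.

Our contributions are as follows.

- We give an explicit quantity $Q^*$, built from one-arm random walks, such that the minimax sample complexity $T^*$ satisfies
$$(1-C\sqrt\delta)\,Q^*\le T^*\le Q^*$$
for all $K$ and $L$ (Theorem 8). The constant $C$ depends only on the two distributions that define the margin. For fixed $K$, we have $Q^*-T^*\to0$ as $\delta\to0$. The lower bound holds for all $\delta$-correct algorithms.
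- We show that R-Tracking attains the upper bound. It computes no allocation and uses no forced exploration.
- We obtain the leading term $[K\log m+(K-m+1)\log(1/\delta)]/D$ for noisy threshold functions, for all $K$ and $L$ (Corollary 9).
- Without a margin, we give an exactly Bayes-optimal sampling rule for any independent priors and any bounded tests of the individual arms (Theorem 11).

A byproduct concerns Remark 2 of Tabata et al. (2023), which observes that a model can be classified without identifying any good arm. We show that the hardest models do not allow this. On a uniformly random model with exactly $L$ good arms, the data of any correct classifier reveal the entire set of good arms with probability at least $1-2\sqrt\delta$, however large $K$ is (Lemma 2).

Several ingredients have earlier sources. The idea of choosing a test that is useful for both answers comes from noiseless $k$-out-of-$n$ testing (Ben-Dov, 1981; Salloum and Breuer, 1984). Jacka et al. (2011) proved that running the middle one of three absorbed diffusions reveals their majority fastest, and R-Tracking uses the same kind of sampling rule. Our accounting for exploration adapts the prevailing-charge argument of Weber (1992), developed for undiscounted problems by Dumitriu et al. (2003) and Gupta et al. (2019). These works prescribe when an arm is finished. The main task here is to obtain an equally sharp bound for algorithms that may pool evidence across arms and stop in any way.

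## 2 CLASSIFICATION BANDITS

This section fixes the model. Appendix A lists the notation.

### 2.1 Problem Setting

Let $P_0\ne P_1$ be known, mutually absolutely continuous distributions, and let $\ell=\log(dP_1/dP_0)$. We write $\mathbb P_a$ and $\mathbb E_a$ for one stream of i.i.d. rewards with law $P_a$, and assume $\mathbb E_a[\ell^2]<\infty$ for $a=0,1$. Put
$$D_1=\mathbb E_1[\ell],\qquad D_0=-\mathbb E_0[\ell],\qquad c=\max_{a\in\{0,1\}}\max\left\{\frac1{D_a},\frac{\mathbb E_a[\ell^2]}{D_a^2}\right\}.$$

**Definition 1** (good arm and bad arm). *An arm with reward $X$ is good if $\ell(X)$ is stochastically at least as large as it is under $P_1$. It is bad if $\ell(X)$ is stochastically at most as large as it is under $P_0$.*

For example, take Bernoulli rewards, or Gaussian rewards with a common variance, and let $P_0,P_1$ have means $\xi_0<\xi_1$. Then good means $\mu_i\ge\xi_1$ and bad means $\mu_i\le\xi_0$. A pair of thresholds is also used by Tabata et al. (2020).

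A *model* consists of $K$ arms with independent i.i.d. reward streams, each arm being good or bad. It is *positive* if at least $L$ arms are good. Otherwise at least
$$L'=K-L+1$$
arms are bad, and it is *negative*. In the *two-point model* $\mathbb P_G$, the arms in $G\subseteq[K]$ have law $P_1$ and the others have law $P_0$. We write $\bar{\mathbb P}_k$ and $\bar{\mathbb E}_k$ when $G$ is uniform among the sets of size $k$.

An algorithm may randomize. We denote its stopping time by $\tau$ and its total number of draws of arm $i$ by $N_i$.

**Definition 2** ($\delta$-correct). *An algorithm is $\delta$-correct if, on every model, it stops almost surely and gives the wrong answer with probability at most $\delta$.*

**Problem 1.** *For $L\in[K]$ and $\delta\in(0,1/9]$, determine $T^*=\inf\sup\mathbb E[\tau]$. The infimum is over $\delta$-correct algorithms and the supremum is over models.*

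Our lower bound uses only two-point models, while our upper bound holds on all models. The results therefore apply to every class in between.

**Remark 1.** *Exchanging $P_0$ with $P_1$ and $L$ with $L'$ exchanges positive and negative models. It changes the sign of $\ell$, and the $L$-th largest of $K$ numbers is their $L'$-th smallest. Each statement below thus has a mirror image with the same proof.*

## 3 OPTIMAL SAMPLE COMPLEXITY

The optimal cost has two parts: verifying the arms that support the answer, and searching for them.

### 3.1 Verification and Search Costs

For one stream $X_1,X_2,\dots$, let
$$Z_n=\sum_{k=1}^n\ell(X_k),\qquad \underline Z_n=\min_{0\le k\le n}Z_k,\qquad \underline Z=\inf_{n\ge0}Z_n,$$
and let $\sigma_y=\inf\{n\ge0:Z_n<-y\}$. Under $\mathbb P_1$ the infimum $\underline Z$ is finite and attained.

Lorden (1970) showed that a random walk with increments $X$ of positive mean overshoots any nonnegative level by at most $\mathbb E[X^2]/\mathbb E[X]$ on average. This bound, Wald's identity and Ville's inequality give, for $y\ge0$,
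$$\frac y{D_0}\le\mathbb E_0[\sigma_y]\le\frac y{D_0}+c\le c(1+y),\qquad \mathbb P_1[\underline Z\le-y]\le e^{-y}.\tag{1}$$
Throughout, a stopping time may use auxiliary randomness that is independent of the stream.

**Definition 3** (verification cost). *For $\alpha\in(0,1)$, let*
$$V_0(\alpha)=\inf\{\mathbb E_0[N]:N\text{ is a stopping time with }\mathbb P_1[N<\infty]\le\alpha\}.$$
*Define $V_1(\alpha)$ by exchanging $0$ and $1$.*

The infimum is attained by a one-sided sequential probability ratio test. To describe it, choose $a\ge0$ with $\mathbb P_1[\underline Z<-a]\le\alpha\le\mathbb P_1[\underline Z\le-a]$. Let $\mathcal A^-_\alpha$ be either $(-\infty,-a]$ or $(-\infty,-a)$, selected by a coin whose bias makes $\mathbb P_1[\underline Z\in\mathcal A_\alpha^-]=\alpha$. The entrance time of $Z_n$ into $\mathcal A_\alpha^-$ has $\mathbb P_0$-mean $V_0(\alpha)$. This classical fact is reproved in Lemma 12. The mirror construction gives an upper half-line $\mathcal A^+_\alpha$ that attains $V_1(\alpha)$.

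**Definition 4** (search cost). *Take a walk $Z$ under $\mathbb P_0$, walks $Z^{(1)},\dots,Z^{(k)}$ under $\mathbb P_1$, and uniform variables $U_0,\dots,U_k$ on $[0,1]$, all independent. With pairs ordered lexicographically, let*
$$S_0(k)=\mathbb E\Big[\inf\Big\{n\ge0:(Z_n,U_0)<\min_{1\le i\le k}(\underline Z^{(i)},U_i)\Big\}\Big].$$
*Define $S_1(k)$ as its mirror image.*

Thus $S_0(k)$ is the mean time that a bad arm takes to fall below the lowest point ever visited by $k$ good arms, with ties broken at random. Set
$$\begin{aligned}
Q_+&=L\,V_1(\delta/L')+(K-L)\,S_0(L),\\
Q_-&=L'\,V_0(\delta/L)+(L-1)\,S_1(L'),\\
Q^*&=\max(Q_+,Q_-).
\end{aligned}\tag{2}$$

### 3.2 Lower Bound

Define
$$\mathrm{Err}=8c\sqrt\delta\left(L\log\frac{L'}\delta+L'\log\frac L\delta\right).\tag{3}$$

**Theorem 1.** (Lower bound) *Every algorithm that is $\delta$-correct on the two-point models satisfies*
$$\bar{\mathbb E}_L[\tau]\ge Q_+-\mathrm{Err},\qquad \bar{\mathbb E}_{L-1}[\tau]\ge Q_--\mathrm{Err}.$$

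*Proof of Theorem 1.* By Remark 1 it suffices to prove the first inequality. Let $\varepsilon=2\sqrt\delta$, and let Pos be the event that the answer is "positive". Under $\bar{\mathbb P}_L$, let $\pi$ be the posterior law of $G$ at time $\tau$, and let $\hat G$ be a mode of $\pi$. We use three lemmas, proved in Appendix B.

**Lemma 2.** (Identification) *We have $\bar{\mathbb E}_L[1-\pi(G)]\le\varepsilon$ and $\bar{\mathbb P}_L[\mathrm{Pos},\hat G=G]\ge1-\varepsilon$.*

**Lemma 3.** (Draws of good arms)
$$\bar{\mathbb E}_L\Big[\sum_{i\in G}N_i\Big]\ge L\big(V_1(\delta/L')-4c\varepsilon\log(L'/\delta)\big).$$

The level is $\delta/L'$ because, when only $L-1$ arms are good, any of the $L'$ others may be mistaken for the missing one.

**Lemma 4.** (Draws of bad arms)
$$\bar{\mathbb E}_L\Big[\sum_{j\notin G}N_j\Big]\ge(K-L)\big(S_0(L)-4c\varepsilon\log(L/\delta)\big).$$

Lemma 4 changes measure to models with $L+1$ good arms. These have the same answer as the true model, so they do not appear in the usual allocation bound.

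Adding Lemmas 3 and 4 proves the theorem. □

### 3.3 Explicit Form

**Proposition 5.** *For $a\in\{0,1\}$, $\alpha\in(0,1)$ and $k\ge1$,*
$$0\le V_a(\alpha)-\frac{\log(1/\alpha)}{D_a}\le c,\qquad\left|S_a(k)-\frac{\log k}{D_a}\right|\le2c.$$
*Consequently,*
$$\left|Q_+-\frac{L\log(L'/\delta)}{D_1}-\frac{(K-L)\log L}{D_0}\right|\le2cK,$$
*and the mirror bound holds for $Q_-$.*

**Remark 2.** (Symmetric noise) *In Example 1.2, let $\theta=p/(1-p)$. A bad walk needs $1/(1-2p)$ draws on average to descend one lattice step. A good walk ever descends $j$ steps with probability $\theta^j$. Hence $V_a(\theta^j)=j/(1-2p)$, with linear interpolation between these points, and*
$$S_a(k)=\frac1{1-2p}\sum_{j\ge0}\frac1{\theta^j-\theta^{j+1}}\int_{\theta^{j+1}}^{\theta^j}\big(1-(1-v)^k\big)\,dv.$$
*The $j$-th summand is the probability that the bad walk of Definition 4 must descend past depth $j$. For the majority of three bits with $p=1/3$ and $\delta=2^{-j}$, these formulas give $Q^*=6j+38/3$.*

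## 4 R-TRACKING

Rank Tracking (R-Tracking, Algorithm 1) stores one log-likelihood ratio per arm and always looks at the arm of rank $L$. This arm is the weakest member of the leading case for "positive". It is also the weakest member of the leading case for "negative". The algorithm therefore never has to guess the answer. With two heaps, a round takes $O(\log K)$ time.

**Algorithm 1** R-Tracking for Classification Bandit

```
Require: K, L, δ, P0, P1
Draw the upper half-line A+ of level δ/(K−L+1)
Draw the lower half-line A− of level δ/L
z_i ← 0 and U_i ~ Uniform[0,1], independently for i = 1, ..., K
loop
    i ← the arm with the L-th largest pair (z_i, U_i)
    if z_i ∈ A+ then Return "positive"
    if z_i ∈ A− then Return "negative"
    Draw arm i, observe X, and set z_i ← z_i + ℓ(X)
```

The proofs do not depend on the order of the two stopping checks, so Remark 1 applies to the algorithm. We write $Z_i(n)$ for the statistic of arm $i$ after $n$ of its own draws, and $\underline Z_i=\inf_nZ_i(n)$.

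### 4.1 Main Theorems

**Theorem 6.** (Main theorem 1, correctness) *R-Tracking is $\delta$-correct.*

*Proof of Theorem 6.* Almost sure stopping follows from Theorem 7. Consider a positive model and fix $L$ good arms. If the answer is "negative", then at least $L'$ statistics lie in $\mathcal A^-$. Since $L+L'>K$, one of them belongs to a fixed good arm. The walk of a good arm can be coupled to lie above a $\mathbb P_1$-walk, so it ever enters $\mathcal A^-$ with probability at most $\delta/L$. A union bound finishes the positive case, and Remark 1 gives the negative case. □

**Theorem 7.** (Main theorem 2, sample complexity) *R-Tracking satisfies $\mathbb E[\tau]\le Q_+$ on every positive model and $\mathbb E[\tau]\le Q_-$ on every negative model.*

*Proof of Theorem 7.* Consider a positive model with good set $G$, and write $k_i(n)=(Z_i(n),U_i)$. For $j\in G$, let $T_j$ be the entrance time of $Z_j$ into $\mathcal A^+$, and put
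$$W_j=\min_{n\le T_j}k_j(n).$$
Arm $j$ is drawn at most $T_j$ times, so its current pair is always at least $W_j$.

For any arm $i$, let $\lambda_i$ be the $L$-th largest of $\{W_j:j\in G\setminus\{i\}\}$, or $-\infty$ if this set has fewer than $L$ elements. Then $\lambda_i$ does not depend on the rewards of arm $i$. If the pair of arm $i$ is below $\lambda_i$, at least $L$ arms rank above it and it is not drawn. Therefore
$$N_i\le\rho_i:=\inf\{n\ge0:k_i(n)<\lambda_i\}.\tag{4}$$

*Bad arms.* Fix $G_0\subseteq G$ of size $L$. For $i\notin G$ we have $\lambda_i\ge\min_{j\in G_0}(\underline Z_j,U_j)$. Couple each good walk above a $\mathbb P_1$-walk, and the walk of arm $i$ below a $\mathbb P_0$-walk. Definition 4 then gives $\mathbb E[\rho_i]\le S_0(L)$. There are at most $K-L$ bad arms.

*Good arms.* Condition on $\mathcal A^+$. If $0\in\mathcal A^+$, no arm is drawn, so assume otherwise. For $i\in G$, let $t_i=\mathbb E[T_i]$. By coupling, $t_i$ is at most the mean entrance time $t$ of a $\mathbb P_1$-walk.

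At time $\rho_i$ the walk is at its running minimum, which is at most zero. On $\{\rho_i<T_i\}$, the strong Markov property thus shows that the remaining time $T_i-\rho_i$ has conditional mean at least $t_i$. With (4), this gives
$$\mathbb E[N_i]\le\mathbb E[T_i\wedge\rho_i]\le t_i-t_i\,\mathbb P[\rho_i<T_i]\le t\,\mathbb P[T_i\le\rho_i].$$
Since $Z_i(T_i)>0$, the event $T_i\le\rho_i$ implies $W_i>\lambda_i$. This places $W_i$ among the $L$ largest of $\{W_j:j\in G\}$, so at most $L$ of these events occur. Hence $\sum_{i\in G}\mathbb E[N_i]\le Lt$. Averaging over $\mathcal A^+$ turns $t$ into $V_1(\delta/L')$.

Adding the two parts gives $Q_+$. Remark 1 gives the negative case. □

**Theorem 8.** (Main theorem 3, minimax sample complexity) *For all $K$, all $L\in[K]$ and all $\delta\in(0,1/9]$,*
$$Q^*-\mathrm{Err}\le T^*\le Q^*,\qquad \mathrm{Err}\le8c(D_0+D_1)\sqrt\delta\;Q^*.$$
*In particular, for fixed $P_0,P_1$, R-Tracking is minimax optimal to within $o(1)$ samples whenever $K\sqrt\delta\log(K/\delta)\to0$.*

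*Proof of Theorem 8.* A supremum over models is at least an average over models, so Theorem 1 gives the lower bound. Theorems 6 and 7 give the upper bound. Proposition 5 gives $L\log(L'/\delta)\le D_1Q_+$ and $L'\log(L/\delta)\le D_0Q_-$, which bounds (3). □

In Example 1.1 we have $c=100$, so $\mathrm{Err}\le800\cdot10^{-8}\cdot101\cdot\log(10^{18})<0.04$. Theorems 1 and 7 also show that R-Tracking is within $\mathrm{Err}$ of optimal under $\bar{\mathbb P}_L$ and $\bar{\mathbb P}_{L-1}$ simultaneously, whichever is harder.

### 4.2 Consequences

**Corollary 9.** (Noisy threshold functions) *In Example 1.2, let $m=\min(L,L')$. With implied constants depending only on $p$,*
$$T^*=\big(1+O(\sqrt\delta)\big)\,\frac{K\log m+(K-m+1)\log(1/\delta)}D+O(K).$$

*Proof of Corollary 9.* Here $D_0=D_1=D$. Let $m'=\max(L,L')=K-m+1$. Since $m\log(m'/m)\le m'$,
$$L\log L'+L'\log L=(K+1)\log m+m\log(m'/m)=K\log m+O(K).$$
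Proposition 5 now gives $DQ_+=L\log(1/\delta)+K\log m+O(K)$ and $DQ_-=L'\log(1/\delta)+K\log m+O(K)$. Apply Theorem 8. □

As $\delta\to0$, the term $O(K)$ is of lower order uniformly in $K$ and $L$. The corollary agrees with the value $K\log(m/\delta)/D$ of Gu et al. (2025) when $m=o(K)$ or $\log(1/\delta)=o(\log K)$. For majority with $\delta=1/K$, it gives $(\frac32+o(1))K\log K/D$, whereas their stated lower bound is $(2-o(1))K\log K/D$. This contradiction uses only our upper bound.

R-Tracking does not pool evidence across arms, and pooling helps on easier models. With $L+1$ good arms and $L\ge2$, the allocation formula of Tabata et al. (2023), with every divergence equal to $D_1$, has value $(L+1)/(2D_1)$. The next result shows that attaining this rate has an unbounded cost on the hardest positive models.

**Proposition 10.** (Price of asymptotic optimality) *Fix $2\le L\le K-1$. Suppose that a family of $\delta$-correct algorithms satisfies*
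$$\mathbb E_H[\tau]\le(1+o(1))\frac{L+1}{2D_1}\log(1/\delta)\qquad\text{for all }|H|=L+1$$
*as $\delta\to0$. Then $\bar{\mathbb E}_L[\tau]-Q_+\to\infty$.*

## 5 UNKNOWN MEANS

We now drop the margin and restrict the stopping rule instead. Rewards are Bernoulli, and the means have arbitrary independent priors. A draw of arm $i$ costs $c_i>0$.

Each arm comes with its own test, given as a finite tree of reward histories whose leaves are labelled good or bad. We assume that the root is internal and that, from every internal node, both labels have positive probability. A *labelling algorithm* draws only arms at internal nodes. It stops when $L$ arms are labelled good or $L'$ arms are labelled bad. The baselines of Tabata et al. (2023) that label arms individually have this form once their tests are truncated. On given reward streams, all labelling algorithms return the same answer, so they differ only in cost.

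For an internal node $h$ of arm $i$, define the Gittins-type index
$$\gamma_i^+(h)=\min_N\frac{c_i\,\mathbb E[N\mid h]}{\mathbb P[\text{a good leaf is reached within }N\text{ draws}\mid h]}.$$
Here $N$ ranges over the rules that make at least one draw from $h$ and stop at a leaf at the latest. Set $\gamma_i^+=0$ at good leaves and $\gamma_i^+=\infty$ at bad leaves. Define $\gamma_i^-$ by exchanging the labels.

The *two-index rule* lists the arms by increasing current $\gamma^+$, and again by increasing current $\gamma^-$, breaking ties by arm number. It draws any arm that is among the first $L$ of the first list and the first $L'$ of the second.

Such an arm exists because $L+L'>K$. It is at an internal node as long as the algorithm has not stopped. Indeed, if it were labelled good, fewer than $L'$ arms would have finite $\gamma^-$, so at least $L$ arms would be labelled good. The other case is symmetric.

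**Theorem 11.** (Exact Bayes optimality) *The two-index rule minimizes the expected cost among all labelling algorithms. It also minimizes the expected cost conditional on each answer.*

For trees of depth one this is the theorem of Ben-Dov (1981) and Salloum and Breuer (1984). The proof combines their argument with the index theory for finishing $L$ Markov chains (Gupta et al., 2019; Scully and Terenin, 2025).

## 6 CONCLUSION

For classification bandits with a known margin, the minimax sample complexity is $Q^*$ up to a vanishing number of samples, and drawing the arm of rank $L$ attains it. The search terms in (2) give the cost of exploration that first-order theory leaves undetermined.

Two questions remain open here. We do not know whether $\sqrt\delta$ is the true order of the relative error. Without a margin, our exact result covers only labelling algorithms, and a comparably sharp result for all $\delta$-correct algorithms would have to account for pooled evidence.

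## References

Bank, P. and El Karoui, N. (2004). A stochastic representation theorem with applications to optimization and obstacle problems. Annals of Probability, 32.

Ben-Dov, Y. (1981). Optimal testing procedures for special structures of coherent systems. Management Science, 27.

Chernoff, H. (1959). Sequential design of experiments. Annals of Mathematical Statistics, 30.

Dumitriu, I., Tetali, P., and Winkler, P. (2003). On playing golf with two balls. SIAM Journal on Discrete Mathematics, 16.

Feige, U., Raghavan, P., Peleg, D., and Upfal, E. (1994). Computing with noisy information. SIAM Journal on Computing, 23.

Garivier, A. and Kaufmann, E. (2016). Optimal best arm identification with fixed confidence. In COLT 2016.

Gu, Y., Li, X., and Xu, Y. (2025). Tight bounds for noisy computation of high-influence functions, connectivity, and threshold. arXiv:2502.04632.

Gupta, A., Jiang, H., Scully, Z., and Singla, S. (2019). The Markovian price of information. In IPCO 2019.

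Jacka, S., Warren, J., and Windridge, P. (2011). Minimizing the time to a decision. Annals of Applied Probability, 21(5):1795–1826.

Keener, R. (1984). Second order efficiency in the sequential design of experiments. Annals of Statistics, 12.

Lorden, G. (1970). On excess over the boundary. Annals of Mathematical Statistics, 41.

Lorden, G. (1977). Nearly-optimal sequential tests for finitely many parameter values. Annals of Statistics, 5.

Salloum, S. and Breuer, M. A. (1984). An optimum testing algorithm for some symmetric coherent systems. Journal of Mathematical Analysis and Applications, 101.

Scully, Z. and Terenin, A. (2025). The Gittins index: A design principle for decision-making under uncertainty. arXiv:2506.10872.

Simchowitz, M., Jamieson, K., and Recht, B. (2017). The simulator: Understanding adaptive sampling in the moderate-confidence regime. In COLT 2017.

Tabata, K., Komiyama, J., Nakamura, A., and Komatsuzaki, T. (2023). Posterior tracking algorithm for classification bandits. In AISTATS 2023, PMLR 206.

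Tabata, K., Nakamura, A., Honda, J., and Komatsuzaki, T. (2020). A bad arm existence checking problem: How to utilize asymmetric problem structure? Machine Learning, 109(2):327–372.

Tabata, K., Nakamura, A., and Komatsuzaki, T. (2021). Classification bandits: Classification using expected rewards as imperfect discriminators. In PAKDD 2021, pages 57–69.

Wang, Z., Ghaddar, N., Zhu, B., and Wang, L. (2024). Noisy computing of the threshold function. arXiv:2403.07227.

Weber, R. (1992). On the Gittins index for multiarmed bandits. Annals of Applied Probability, 2.

# Supplementary Material

## A NOTATION

| symbol | definition |
|---|---|
| $L'$ | $K-L+1$ |
| $\ell,\ D_0,\ D_1,\ c$ | log-likelihood ratio and its constants (Section 2.1) |
| $\mathbb P_0,\ \mathbb P_1$ | laws of a single reward stream |
| $\mathbb P_G,\ \bar{\mathbb P}_k$ | two-point model, and its average over sets of size $k$ |
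| $\underline Z_n,\ \underline Z$ | running and overall minimum of the walk |
| $\sigma_y$ | first time the walk is below $-y$ |
| $V_a,\ S_a$ | verification and search costs |
| $\varepsilon$ | $2\sqrt\delta$ |
| $\mathcal F_\tau$ | the algorithm's history when it stops |
| $r_i$ | $\exp(Z_i(N_i))$, the final likelihood ratio of arm $i$ |
| $G+j,\ G-i$ | $G\cup\{j\}$ and $G\setminus\{i\}$ |

## B LEMMAS

### B.1 Lemmas for One Arm

Let $Y=e^{-\underline Z}$ and $\kappa=\mathbb E_0\big[\sum_{n\ge0}e^{\underline Z_n}\big]$. Since $\sum_ne^{\underline Z_n}=\int_0^\infty e^{-y}\sigma_y\,dy$, inequality (1) gives $\kappa\le2c$.

**Lemma 12.** *Let $\alpha,\eta\in(0,1)$.*

1. *The entrance time into $\mathcal A_\alpha^-$ attains $V_0(\alpha)$.*
2. *Let $N$ be a stopping time, and let $\mathcal E\subseteq\{N<\infty\}$ be an event determined at time $N$. If $\mathbb P_0[\mathcal E]\ge1-\eta$ and $\mathbb P_1[\mathcal E]\le\alpha$, then*
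$$\mathbb E_0[N]\ge V_0(\alpha)-c\eta\Big(3+\log\frac1{\eta\alpha}\Big).$$
3. *Every stopping time satisfies $\mathbb E_0[N]\ge\kappa\,\mathbb E_1[Y\mathbf 1\{N=\infty\}]$. Equality holds if, $\mathbb P_0$-almost surely, $N<\infty$ and $Z_N=\underline Z_N$.*
4. *If $Y_0,\dots,Y_k$ are independent copies of $Y$ under $\mathbb P_1$, then*
$$(k+1)S_0(k)=\kappa\,\mathbb E\Big[\sum_{i=0}^kY_i-\max_{0\le i\le k}Y_i\Big].$$

*Proof of Lemma 12.* We may restrict attention to stopping times that are finite under $\mathbb P_0$, since the others have infinite mean. For such $N$, a change of measure gives $\mathbb P_1[N<\infty]=\mathbb E_0[e^{Z_N}]$. The strong Markov property then yields
$$\kappa\,\mathbb P_1[N<\infty]=\mathbb E_0\Big[\sum_{n\ge N}\exp\Big(\min_{N\le j\le n}Z_j\Big)\Big]\ge\mathbb E_0\Big[\sum_{n\ge N}e^{\underline Z_n}\Big],\tag{5}$$
with equality if $Z_N=\underline Z_N$. This is a running-extremum representation of the kind studied by Bank and El Karoui (2004).

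(Proof of (1)) Let $-a$ be the endpoint of $\mathcal A_\alpha^-$, and let $N^*$ be the entrance time. By (5),
$$\mathbb E_0[N]+\kappa e^a\,\mathbb P_1[N<\infty]\ge\mathbb E_0\Big[\sum_{n\ge0}\min\big(1,e^{a+\underline Z_n}\big)\Big].$$
Equality holds for $N^*$: it stops at a running minimum, with $\underline Z_n\ge-a$ for $n<N^*$ and $\underline Z_n\le-a$ for $n\ge N^*$. Therefore
$$\mathbb E_0[N]\ge\mathbb E_0[N^*]-\kappa e^a\big(\mathbb P_1[N<\infty]-\alpha\big),\tag{6}$$
which proves the claim.

(Proof of (2)) Let $N'=N$ on $\mathcal E$. Off $\mathcal E$, continue after $N$ until the walk has fallen by more than $\log(1/(\eta\alpha))$ from $Z_N$. Inequality (1) gives
$$\mathbb P_1[N'<\infty]\le\alpha+\eta\alpha,\qquad\mathbb E_0[N']\le\mathbb E_0[N]+c\eta\Big(1+\log\frac1{\eta\alpha}\Big).$$
It also gives $\alpha\le\mathbb P_1[\underline Z\le-a]\le e^{-a}$. Hence (6) yields $\mathbb E_0[N']\ge V_0(\alpha)-\kappa\eta$. The claim follows from $\kappa\le2c$.

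(Proof of (3)) Fix $y\in\mathbb R$. Relation (5) is an equality for $\sigma_y$. Subtracting (5) for $N\vee\sigma_y$ from it gives
$$\kappa\,\mathbb P_1[\sigma_y<\infty,\ N=\infty]\le\mathbb E_0\Big[\sum_{n<N}e^{\underline Z_n}\mathbf 1\{\sigma_y\le n\}\Big].\tag{7}$$
Multiply by $e^y$ and integrate over $y\in\mathbb R$. Since $\{\sigma_y<\infty\}=\{y<-\underline Z\}$, the left side becomes $\kappa\,\mathbb E_1[Y\mathbf 1\{N=\infty\}]$. Since $\{\sigma_y\le n\}=\{y<-\underline Z_n\}$, each term on the right integrates to one, giving $\mathbb E_0[N]$. If $N$ stops at a running minimum, so does $N\vee\sigma_y$, and (7) is an equality.

(Proof of (4)) The time in Definition 4 stops at a running minimum, so part (3) holds with equality. When its walk has law $\mathbb P_1$, that time is infinite exactly when $(\underline Z,U_0)$ is not the smallest of the $k+1$ pairs. These pairs are exchangeable, and the smallest has the largest $Y$. Summing over the $k+1$ choices of the distinguished walk proves the claim. □

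### B.2 Proof of Lemma 2

Let $r^A=\prod_{i\in A}r_i$ and $e_k=\sum_{|A|=k}r^A$. The algorithm stops almost surely on every two-point model, so $r^A$ is the density of $\mathbb P_A$ with respect to $\mathbb P_\emptyset$ on $\mathcal F_\tau$. Thus $\pi(A)=r^A/e_L$. Put $q=\sum_{|A|=L}\pi(A)^2$. We claim that
$$\bar{\mathbb E}_L[(1-q)\mathbf 1_{\mathrm{Pos}}]\le\sqrt{2\delta}.\tag{8}$$
If $L=K$ then $q=1$, so assume $L<K$.

Every monomial of $e_L^2$ has $L-k$ squared variables and $2k$ variables of degree one, for some $k\ge0$. The monomials with $k=0$ sum to $\sum_A(r^A)^2$. For $k\ge1$, the coefficient in $e_L^2$ is $\binom{2k}k$. The coefficient of the same monomial in $e_{L-1}e_{L+1}$ is $\binom{2k}{k-1}\ge\frac12\binom{2k}k$. Hence $1-q\le2e_{L-1}e_{L+1}/e_L^2$. Since $0\le1-q\le1$, it follows that
$$1-q\le\frac{\sqrt{2e_{L-1}e_{L+1}}}{e_L}.$$

The density of $\bar{\mathbb P}_L$ on $\mathcal F_\tau$ is $e_L/\binom KL$. By the Cauchy–Schwarz inequality, the left side of (8) is at most
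$$\frac{\sqrt{2\,\mathbb E_\emptyset[e_{L-1}\mathbf 1_{\mathrm{Pos}}]\;\mathbb E_\emptyset[e_{L+1}]}}{\binom KL}\le\frac{\sqrt{2\delta\binom K{L-1}\binom K{L+1}}}{\binom KL}\le\sqrt{2\delta}.$$
The first inequality uses correctness on models with $L-1$ good arms. The second uses log-concavity of the binomial coefficients. This proves (8).

Since $\bar{\mathbb P}_L[\mathrm{Pos}]\ge1-\delta$, we obtain
$$\bar{\mathbb E}_L[q\mathbf 1_{\mathrm{Pos}}]\ge1-\delta-\sqrt{2\delta}\ge1-\varepsilon.$$
Given $\mathcal F_\tau$, the mean of $\pi(G)$ is $q$, and the probability of $\hat G=G$ is $\pi(\hat G)\ge q$. Both assertions follow. □

### B.3 Proof of Lemma 3

We turn the algorithm into a test for one unknown stream. Choose $F\subset[K]$ uniformly among the sets of size $L-1$, and then choose $i\notin F$ uniformly. Run the algorithm with the unknown stream as arm $i$. Simulate the arms of $F$ from $P_1$ and the remaining arms from $P_0$. Then $N=N_i$ is a stopping time of the unknown stream, and
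$$\mathcal E=\{\mathrm{Pos},\ \hat G=F+i\}$$
is determined at time $N$.

If the stream has law $P_1$, then $G=F+i$ is uniform of size $L$, and $i$ is uniform in $G$. So $\mathbb E_1[N]=\frac1L\bar{\mathbb E}_L[\sum_{j\in G}N_j]$, and Lemma 2 gives $\mathbb P_1[\mathcal E]\ge1-\varepsilon$.

If the stream has law $P_0$, then, given $F$, the run has law $\mathbb P_F$ and is independent of $i$. The event Pos has probability at most $\delta$. At most one of the $L'$ values of $i$ satisfies $\hat G=F+i$. Hence $\mathbb P_0[\mathcal E]\le\delta/L'$.

Apply the mirror image of Lemma 12(2) with $\alpha=\delta/L'$ and $\eta=\varepsilon$. Since $\varepsilon\ge\alpha$ and $\alpha\le1/9$, we have $3+\log(1/(\varepsilon\alpha))\le4\log(1/\alpha)$. Multiplying by $L$ proves the lemma. □

### B.4 Proof of Lemma 4

Assume $L<K$, since otherwise there is nothing to prove. Prolong the algorithm forever in stages. In each stage after $\tau$, draw once each of the $L$ arms with the largest current statistics, breaking ties by arm number. Let $\tilde N_j\in\{0,1,\dots,\infty\}$ be the total number of draws of arm $j$, including those before $\tau$.

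**Step 1: the prolonged algorithm pays the full search cost.** Fix $|G|=L$ and $j\notin G$. Regard the other streams and the algorithm's coins as auxiliary randomness. Whether an $(n+1)$-th reward of arm $j$ is ever requested depends only on this randomness and on the first $n$ rewards of arm $j$. So $\tilde N_j$ is a stopping time. With $Y_j=e^{-\underline Z_j}$, Lemma 12(3) gives
$$\mathbb E_G[\tilde N_j]\ge\kappa\,\mathbb E_{G+j}\big[Y_j\mathbf 1\{\tilde N_j=\infty\}\big].\tag{9}$$

Now let $|H|=L+1$. Under $\mathbb P_H$, the statistics of the arms in $H$ are bounded below, while the walk of a bad arm tends to $-\infty$. Each bad arm is therefore drawn only finitely often. Every stage draws $L$ distinct arms, so at least $L$ arms of $H$ are drawn infinitely often. Thus, almost surely,
$$\sum_{j\in H}Y_j\mathbf 1\{\tilde N_j=\infty\}\ge\sum_{j\in H}Y_j-\max_{j\in H}Y_j.$$
Sum (9) over all pairs $(G,j)$ and group the terms by $H=G+j$. By Lemma 12(4), the sum is at least
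$$\binom K{L+1}(L+1)S_0(L)=\binom KL(K-L)S_0(L).$$
Hence
$$\bar{\mathbb E}_L\Big[\sum_{j\notin G}\tilde N_j\Big]\ge(K-L)S_0(L).\tag{10}$$

**Step 2: the prolongation adds few draws of bad arms.** Fix $|G|=L$ and $j\notin G$. Work under $\mathbb P_G$ conditionally on $\mathcal F_\tau$, so that the unused rewards form fresh independent streams. Put
$$B=Z_j(N_j)-\min_{i\in G}\ \inf_{n\ge N_i}Z_i(n),\qquad\Lambda=\sum_{i\in G}\frac{r_j}{r_i}.$$
By (1) and a union bound, for $y\ge0$,
$$\mathbb P_G[B\ge y\mid\mathcal F_\tau]\le\min(1,\Lambda e^{-y})\le\frac{2\Lambda e^{-y}}{1+\Lambda e^{-y}}.$$

If a stage draws arm $j$, it omits some arm of $G$, whose statistic is then at most that of $j$. So arm $j$ is not drawn after $\tau$ if $B<0$. If $B\ge0$, it is not drawn once its statistic has fallen by more than $B$. Since $B$ does not involve the unused rewards of arm $j$, inequality (1) gives
$$\begin{aligned}
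\mathbb E_G[\tilde N_j-N_j\mid\mathcal F_\tau]&\le c\,\mathbb E_G[(1+B)\mathbf 1\{B\ge0\}\mid\mathcal F_\tau]\\
&\le c\Big(\frac{2\Lambda}{1+\Lambda}+2\log(1+\Lambda)\Big)\le4c\log(1+\Lambda).
\end{aligned}\tag{11}$$

Now take $G$ uniform and $j$ uniform outside $G$. The ratio $r_j/r_i$ is the density of $\mathbb P_{G-i+j}$ with respect to $\mathbb P_G$ on $\mathcal F_\tau$, so $\mathbb E[\Lambda]=L$. Also, $1/\pi(G)=e_L/r^G\ge1+\Lambda$. Lemma 2 therefore gives
$$\mathbb E\Big[\frac\Lambda{1+\Lambda}\Big]\le\bar{\mathbb E}_L[1-\pi(G)]\le\varepsilon.$$

For all $x\ge0$ and $A>0$,
$$\log(1+x)\le\frac x{1+x}\log A+\frac xA.$$
Indeed, the right side is smallest at $A=1+x$, where the inequality reduces to $\log(1+x)\le x$. Taking $A=L/\varepsilon>1$, and using $\varepsilon=2\sqrt\delta$ and $\delta\le1/9$, we get
$$\mathbb E[\log(1+\Lambda)]\le\varepsilon\big(1+\log(L/\varepsilon)\big)\le\varepsilon\log(L/\delta).$$
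By (11), the prolongation adds at most $4c\varepsilon(K-L)\log(L/\delta)$ expected draws of bad arms. Subtracting this from (10) proves the lemma. □

### B.5 Proof of Proposition 5

By symmetry, take $a=0$. Suppose $\mathbb P_1[N<\infty]\le\alpha$ and $\mathbb E_0[N]<\infty$. Jensen's inequality and Wald's identity give $\alpha\ge\mathbb E_0[e^{Z_N}]\ge e^{-D_0\mathbb E_0[N]}$, which is the lower bound on $V_0$. The upper bound follows from (1) with $N=\sigma_{\log(1/\alpha)}$.

The same argument and (1) give, for $y\ge0$,
$$e^{-y-cD_0}\le\mathbb P_1[-\underline Z>y]\le e^{-y}.$$
Let $\Xi=\max_{1\le i\le k}(-\underline Z^{(i)})$. The maximum of $k$ independent standard exponential variables has mean between $\log k$ and $1+\log k$. Hence $\log k-cD_0\le\mathbb E[\Xi]\le1+\log k$.

The time in Definition 4 is at most $\sigma_\Xi$, and the walk is then at or below $-\Xi$. By (1) and Wald's identity,
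$$\mathbb E[\Xi]/D_0\le S_0(k)\le\mathbb E[\Xi]/D_0+c.$$
Since $1/D_0\le c$, the bound on $S_0$ follows. Substitution into (2) gives the last assertion. □

### B.6 Proof of Proposition 10

Let $n_\delta=\log(1/\delta)/D_1$. Fix $|H|=L+1$, distinct $i,j\in H$, and $\eta\in(0,1)$. The model with good set $H-i-j$ is negative, so a change of measure gives
$$\mathbb P_H[\mathrm{Pos},\ r_ir_j\le\delta^{-(1-\eta)}]\le\delta^\eta.$$
Thus $\log(r_ir_j)>(1-\eta)\log(1/\delta)$ with probability tending to one. By the strong law, $\sup_n\{Z_i(n)-(1+\eta)D_1n\}$ is finite, and its law does not depend on $\delta$. The same holds for arm $j$. Since $\eta$ is arbitrary, the negative part of $(N_i+N_j)/n_\delta-1$ tends to zero in probability. It is bounded, so it also tends to zero in mean.

The sum of $(N_i+N_j)/n_\delta$ over the $\binom{L+1}2$ pairs in $H$ is at most $L\tau/n_\delta$. By assumption, its mean is at most $\binom{L+1}2+o(1)$. Each of these ratios therefore tends to one in probability. As $|H|\ge3$, we can write $2N_j=(N_i+N_j)+(N_j+N_k)-(N_i+N_k)$. This shows that $N_j/n_\delta\to1/2$ in probability for every $j\in H$.

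For fixed $n$, changing the law of the first $n$ rewards of arm $j$ gives
$$\mathbb P_{H-j}[N_j\le n]=\mathbb E_H\big[e^{-Z_j(n)}\mathbf 1\{N_j\le n\}\big]\to0,$$
because $e^{-Z_j(n)}$ is integrable and its law does not depend on $\delta$. So $\mathbb E_G[N_j]\to\infty$ whenever $|G|=L$ and $j\notin G$. By Lemma 3, the good arms still receive at least $LV_1(\delta/L')-o(1)$ expected draws under $\bar{\mathbb P}_L$. The search term of $Q_+$ does not depend on $\delta$, and the claim follows. □

### B.7 Proof of Theorem 11

Generate the full root-to-leaf path of every arm in advance. These paths are independent. Let $\Gamma_i$ be the largest value of $\gamma_i^+$ on path $i$. The following lemma is the prevailing-charge inequality (Weber, 1992; Dumitriu et al., 2003). We include its proof for completeness.

**Lemma 13.** *Every stopping time $N$ of path $i$ satisfies*
$$c_i\,\mathbb E[N]\ge\mathbb E[\Gamma_i;\ \text{a good leaf is reached by time }N].$$
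*Equality holds if $N$ stops only at leaves or at nodes where $\gamma_i^+$ equals its running maximum.*

*Proof of Lemma 13.* Consider the optimal stopping problem with cost $c_i$ per draw and prize $\gamma$ at a good leaf. By the definition of the index, continuing at an internal node $h$ is optimal if and only if $\gamma_i^+(h)\le\gamma$. Stopping is optimal if and only if $\gamma_i^+(h)\ge\gamma$.

Cut the path into segments that begin at the root and at the later strict records of $\gamma_i^+$. For a segment beginning at an internal node $h$, take $\gamma=\gamma_i^+(h)$, so that the optimal value at $h$ is zero. The expected cost paid in the segment is then at least $\gamma$ times the probability of reaching a good leaf in it. Equality holds if $N$ never stops at an internal node of the segment whose index is below $\gamma$. A good leaf reached in this segment has $\Gamma_i=\gamma$. Summing over the segments proves the lemma. □

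*Proof of Theorem 11.* Let $M$ be the number of paths that end at good leaves. Let $\Phi$ be the sum of the $\min(L,M)$ smallest values of $\Gamma_i$ among these paths.

Take any labelling algorithm. If it answers "negative", prolong it until every arm is at a leaf. The prolonged algorithm reaches at least $\min(L,M)$ good leaves. Its number of draws of each arm is a stopping time, with the other paths as auxiliary randomness. By Lemma 13, its expected cost is at least $\mathbb E[\Phi]$.

Next, let $\lambda_i$ be the $L$-th smallest pair $(\Gamma_j,j)$ among the paths $j\ne i$ that end at good leaves, or $+\infty$ if there are fewer than $L$ of them. Let $\bar N_i$ be the first time that path $i$ reaches a leaf or has $(\gamma_i^+,i)>\lambda_i$. Since $\lambda_i$ is independent of path $i$, Lemma 13 holds with equality for $\bar N_i$. The good leaves reached by these times are exactly those counted in $\Phi$. Therefore
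$$\mathbb E\Big[\sum_ic_i\bar N_i\Big]=\mathbb E[\Phi].$$

On $\{M<L\}$, both $\bar N_i$ and the prolonged count equal the full length of path $i$. Removing this common contribution shows that every labelling algorithm satisfies
$$\mathbb E[\mathrm{cost};\ M\ge L]\ge\mathbb E\Big[\sum_ic_i\bar N_i;\ M\ge L\Big].$$

The current index of an arm $j$ never exceeds $\Gamma_j$. So if $(\gamma_i^+,i)>\lambda_i$, at least $L$ arms precede $i$ in the first list, and the two-index rule does not draw it. The rule thus has $N_i\le\bar N_i$ for every $i$, and it minimizes $\mathbb E[\mathrm{cost};M\ge L]$. The same argument for the second list shows that it minimizes $\mathbb E[\mathrm{cost};M<L]$. These two events do not depend on the algorithm, which proves both assertions. □
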